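# Communication channels that take turns: sharp load thresholds for chains of scalar passive integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $n\ge3$ scalar lossless integrators, damped at one end and coupled through time-varying communication channels. Teel, Loría, Panteley and Popović characterized uniform global asymptotic stability (UGAS) of such chains under a product structure that makes the channels work simultaneously. We ask when the channels may take turns instead. Suppose that the gains are bounded, measurable and nonnegative, and that in every time frame of a fixed length each gain has integral at least some $\mu>0$. We prove that an upper bound $\Lambda$ on the sum of these integrals guarantees UGAS if and only if $\Lambda\le\pi/4$, for every $n\ge5$. For $n=3,4$ the threshold is $\pi/2$. We also give a criterion in terms of mean gains and sign reversals, which is sharp up to its boundary case. The proofs rest on one auxiliary function. The same function yields the optimal curvature coefficients in the Novikov–Yakovenko bound on the intersections of a Frenet curve with a hyperplane.

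## 1. Introduction

Several problems in nonholonomic and adaptive control lead to systems of the form

$$
\begin{aligned}
\dot\xi_i&=a_i\xi_{i+1}-a_{i-1}\xi_{i-1},\qquad 1\le i<n,\quad a_0:=0,\\
\dot\xi_n&=-a_{n-1}\xi_{n-1}-f(\xi_n),
\end{aligned}\tag{1}
$$

where $f$ is continuous and $sf(s)>0$ for $s\ne0$ (see e.g. [3, 4]). The time-varying gain $a_i$ is a communication channel between blocks $i$ and $i+1$. Only the last block dissipates, so stability depends on whether the channels carry the energy to it.

In [1] (see also [2]) a nested Matrosov theorem gives necessary and sufficient conditions for UGAS of a nonlinear, vector-valued version of (1). The gains there are products $g_i=\tilde g_i\tilde g_{i+1}\cdots\tilde g_{n-1}$ of sufficiently regular factors. Hence the first channel can be open only when all the others are open, and the condition for UGAS is that this happens persistently. The authors point out that their condition asks for synchronized channels. Some requirement beyond excitation of each channel is certainly needed.

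**Example 1.** Let $n=3$ and start at $(1,0,0)$. Open only the first channel, until $\int a_1=\pi$. The state is now $(-1,0,0)$. Then open only the second channel, which has no effect, and repeat. Both gains are persistently exciting, yet no energy is lost.

However, synchronization excludes the usual way of sharing a medium, in which one channel is open at a time. In Example 1 the energy hides because one channel does too much while the other waits. This suggests the following question.

> *If every channel is served in every time frame, in any order and however unequally, how much gain per frame can be allowed without losing UGAS?*

Strict Lyapunov functions under Matrosov-type conditions, and for persistently excited skew-symmetric systems, were later constructed in [5, 6, 7]. The papers [8, 9] treat measurable excitation, with a single signal multiplying the feedback. To our knowledge, the question above has not been considered.

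### 1.1 Contributions of this paper

For bounded nonnegative gains we show that the answer is $\pi/4$ for all $n\ge5$, and $\pi/2$ for $n=3,4$ (Theorem 2). Thus the threshold does not deteriorate as the chain grows or as the service becomes more unequal. Theorem 3 treats bounds that hold only on average and allows changes of sign. Corollary 2 covers nonlinear blocks and state-dependent gains. Unlike [1], we need neither a product structure nor continuity of the gains in time. On the other hand, our blocks are scalar.

The main tool is an inequality that counts the moves of the last nonzero coordinate (Theorem 1). It comes from a bounded, sign-indefinite auxiliary function that contains no gains, so no gain is ever differentiated. This function combines two older ideas:

- counting sign changes in the state of a tridiagonal system, as in Schwarz [10] and Smillie [11];
- following the angles between a vector and a Frenet flag, as in the Rolle-type theorems of Khovanskii, Novikov and Yakovenko [12, 13].

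The closest earlier result to Theorem 1 is that of [13]. In the form recalled in the survey [14], a curve in $\mathbb R^m$ with nonvanishing Frenet curvatures meets a hyperplane at most $m+\frac4\pi\sum_jK_j$ times, where the $K_j$ are its total curvatures. We replace $4/\pi$ by $2/\pi$, and by $1/\pi$ for the last curvature, and we show that each of these coefficients is optimal (Corollary 1). For the control problem it is essential that Theorem 1 also allows the gains to vanish on arbitrary sets.

We proceed from the particular to the general. Section 2 discusses three blocks. Section 3 states the counting theorem, Section 4 solves the channel problem, and Section 5 proves the counting theorem. Section 6 concludes.

### 1.2 Mathematical preliminaries

Solutions are absolutely continuous, $|\cdot|$ is the Euclidean norm, and $e_i$ is the $i$th coordinate vector. The *lossless chain* of length $m$ is

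$$\dot\xi_i=a_i\xi_{i+1}-a_{i-1}\xi_{i-1},\qquad 1\le i\le m,\quad a_0=a_m:=0.\tag{2}$$

It preserves $|\xi|$. The *load* of channel $i$ on an interval $J$ is $\int_J|a_i|$. The gains have *at most $\nu$ reversals* on $J$ if there are step functions $s_i:J\to\{\pm1\}$, with at most $\nu$ jumps altogether, such that $s_ia_i\ge0$ almost everywhere.

A *pulse* $R_i(\alpha)$ opens only channel $i$, with a gain of one sign and of integral $\alpha$. In (2) it produces the rotation

$$(\xi_i,\xi_{i+1})\mapsto(\xi_i\cos\alpha+\xi_{i+1}\sin\alpha,\ -\xi_i\sin\alpha+\xi_{i+1}\cos\alpha).$$

**Fact 1.** Let $D=\operatorname{diag}(1,-1,1,\dots)$. If $\xi(t)$ solves (2) with gains $a(t)$, then $D\xi(-t)$ solves it with gains $a(-t)$. In particular, suppose that a list of pulses takes $p$ to $q$, where $Dp=p$ and $Dq=q$. Then the same pulses in reverse order take $q$ to $p$.

Along (1) we have

$$\tfrac{d}{dt}|\xi|^2=-2\xi_nf(\xi_n)\le0,\tag{3}$$

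so the origin is always uniformly globally stable.

**Definition 1.** System (1) is *UGAS over a class of gains* if for all $0<\delta<\Delta$ there is $\tau>0$ such that $|\xi(t_0)|\le\Delta$ implies $|\xi(t_0+\tau)|\le\delta$, for all $t_0$, all gains in the class and all solutions.

**Definition 2.** A nonzero solution of (1) is *hidden* on an interval if $\xi_n\equiv0$ there. The *front* of a vector $\xi\ne0$ is $d(\xi):=\max\{i:\xi_i\ne0\}$.

## 2. Three blocks: a case study

Let $n=3$ and $a_1,a_2\ge0$, and suppose that both channels have positive load in every frame. A hidden solution of unit norm has the form $(\cos\varphi,-\sin\varphi,0)$ with $\dot\varphi=a_1$. The second channel can be open only while $\varphi\in\pi\mathbb Z$, whereas the first forces $\varphi$ to move. So in every frame $\varphi$ must reach or leave a multiple of $\pi$. In other words, the front must move. There are two such moves per half turn, so hiding requires a load of $\pi/2$ per frame on average.

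This count can be made with an auxiliary function,

$$V=\tfrac2\pi\arcsin(\xi_1)\operatorname{sgn}(\xi_2).$$

It is bounded, it drops by one at each move of the front, and between moves $\dot V\le\frac2\pi a_1$.

With one more undamped block, moves become cheaper. The pulses $R_1(\varepsilon),R_2(\pi),R_1(\varepsilon)$ take $e_1$ back to $e_1$, while the front runs through $1,2,3,2,1$. This makes four moves for little more than a half turn. One might expect each further block to lower the price again. The next theorem shows that it does not.

## 3. Counting the moves of the front with one auxiliary function

For $\xi\in\mathbb R^m\setminus\{0\}$ let $r_i:=(\xi_i^2+\dots+\xi_m^2)^{1/2}$. Put $\theta_i:=\arcsin(\xi_i/r_i)$ for $1\le i\le d(\xi)$, and $\theta_i:=0$ for all other $i$. Note that $\theta_{d(\xi)}=\pm\pi/2$. Define

$$V(\xi):=\frac4{\pi^2}\sum_{i=1}^{m-1}\theta_i\theta_{i+1},\qquad w_1:=\frac2\pi,\qquad w_i:=\frac4\pi\quad(i\ge2).\tag{4}$$

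Each of the $m-1$ terms of $V$ has modulus at most one.

Along a solution we write $d(t)$, $\theta_i(t)$ and $V(t)$. The variation $\operatorname{Var}_Jd$ is the sum of the moduli of all one-sided jumps of $d$. Thus a dip at a single interior instant is counted on both sides.

**Theorem 1.** *Let $m\ge2$, let the gains be integrable on a compact interval $J$ with at most $\nu$ reversals, and let $\xi$ be a nonzero solution of (2). Then $d(t)$ has finitely many discontinuities, and*

$$\operatorname{Var}_Jd\ \le\ 2(m-1)+2\nu+\sum_{i=1}^{m-1}w_i\int_J|a_i|.\tag{5}$$

*If all the gains are nonnegative, the following hold as well.*

*(i) Let $k=d(t)$. Then $d(t^\pm)\ge k$, and*

$$\theta_{k+j}(t^+)=(-1)^j\theta_k(t)\quad\text{for } 0\le j\le d(t^+)-k,$$
$$\theta_{k+j}(t^-)=\theta_k(t)\quad\text{for } 0\le j\le d(t^-)-k.$$

*At each one-sided jump of $d$, the function $V$ drops by the modulus of that jump.*

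*(ii) On an open interval where $d\equiv l$, the function $V$ is locally absolutely continuous and $\dot V\le\sum_{i<l}w_ia_i$ almost everywhere.*

### 3.1 Example: oscillation of Frenet curves revisited

Let $\gamma$ be a smooth compact arc in $\mathbb R^m$, $m\ge2$, with a smooth Frenet frame:

$$\gamma'=E_1,\qquad E_j'=\kappa_jE_{j+1}-\kappa_{j-1}E_{j-1},\qquad \kappa_0=\kappa_m=0.$$

Assume that $\kappa_1,\dots,\kappa_{m-2}>0$, and that $\kappa_{m-1}$ has finitely many zeros and changes sign $\nu$ times. Put $K_j=\int|\kappa_j|\,ds$.

**Corollary 1.** *The arc meets any affine hyperplane at most*

$$m+\nu+\frac2\pi(K_1+\dots+K_{m-2})+\frac1\pi K_{m-1}$$

*times. No coefficient of a $K_j$ can be lowered, even if all the other constants are raised.*

*Proof.* Let $v$ be a unit normal of the hyperplane. Then $\xi_i=(-1)^i\langle E_{m+1-i},v\rangle$ solves (2) with $a_i=\kappa_{m-i}$. If $d\equiv l<m$ on an open interval, then $0=\dot\xi_{l+1}=-a_l\xi_l$ there, which is impossible. So $d=m$ outside a finite set. By Rolle's theorem, $N$ intersections give $N-1$ interior zeros of $\xi_m$. Hence $\operatorname{Var}d\ge2(N-1)$, and (5) gives the bound.

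For optimality, fix $i$ and a large $N$. We first make $\xi_{i+1}$ change sign $N$ times in a chain of length $i+1$. If $i=1$, apply $R_1((N+1)\pi)$ to $e_1$. If $i\ge2$, start at $e_{i-1}-\varepsilon^2e_{i+1}$ and repeat

$$R_{i-1}(\varepsilon),\quad R_i\big(\pi+2\arctan(\varepsilon^2/\sin\varepsilon)\big),\quad R_{i-1}(\varepsilon).$$

Each repetition returns to the starting point and produces two sign changes. In both cases, with $\varepsilon$ small, channel $i$ has load $2N/w_i+O(1)$ and the other loads are below one.

Now let $u$ be a continuous function with $N$ sign changes. There is a smooth $b>0$ such that the primitive $\int_{t_0}^t bu$ has at least $N$ sign changes: place bumps of rapidly increasing mass at $N+1$ points where $u$ alternates, and add a small constant.

Take for $u$ the last coordinate of the chain, and append a block that starts at zero and has gain $\eta b$. The new coordinate is $-\eta\int_{t_0}^t bu+O(\eta^2)$. For small $\eta$ it has $N$ sign changes, and the added load is small. Repeat until the length is $m$. A small $L^1$ perturbation then makes all the gains smooth and positive, and preserves the sign changes.

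Finally, integrate the frame equations with coefficients $a_{m-j}$, choose $v$ to match the normalized initial state, and set $\dot\gamma=bE_1$ with $b$ chosen for $u=\xi_m$. This arc has $K_j=\int a_{m-j}$ and $\nu=0$, and it meets a hyperplane at least $N$ times. Letting $N\to\infty$ shows that the coefficient $w_i/2$ of $K_{m-i}$ is optimal. ∎

## 4. Communication channels without synchronization

### 4.1 The problem and its solution

Fix $n\ge3$, the damping $f$, and $T>0$. The *frames* are the intervals $I_k=[kT,(k+1)T]$, $k\in\mathbb Z$.

**Assumption 1 (service).** The gains are measurable, $|a_i|\le M$, and $\int_{I_k}|a_i|\ge\mu$ for all $k$ and all $1\le i\le n-1$.

A lower bound of this kind, for some $T$, is necessary for UGAS. Indeed, $\xi_1^2+\dots+\xi_i^2$ changes at a rate of at most $|a_i||\xi|^2$, so a solution starting at $e_1$ cannot lose half its energy before $\int|a_i|$ reaches $1/2$.

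**Assumption 2 (load per frame).** The gains are nonnegative, and $\sum_{i=1}^{n-1}\int_{I_k}a_i\le\Lambda$ for all $k$.

**Theorem 2.** *Let $\Lambda_3=\Lambda_4=\pi/2$, and $\Lambda_n=\pi/4$ for $n\ge5$.*

*(a) If $\Lambda\le\Lambda_n$, then for all $\mu,M>0$ system (1) is UGAS over the gains that satisfy Assumptions 1 and 2.*

*(b) If $\Lambda>\Lambda_n$, there are smooth periodic gains that satisfy Assumptions 1 and 2 for some $\mu,M>0$, and for which (1) has a nonzero periodic solution.*

Occasional heavy frames and changes of sign can also be accommodated. Let $\lambda_1,\dots,\lambda_{n-1}>0$ and $\rho\ge0$.

**Assumption 3 (mean loads).** On any $N$ consecutive frames, channel $i$ has load at most $\lambda_iN+C$, and the gains have at most $\rho N+C$ reversals.

**Theorem 3.** *Let*

$$\Gamma:=\frac2\pi\lambda_1+\frac4\pi\sum_{i=2}^{n-2}\lambda_i+2\rho .$$

*(a) If $\Gamma<1$, then for all $\mu,M,C>0$ system (1) is UGAS over the gains that satisfy Assumptions 1 and 3.*

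*(b) If $\Gamma>1$, there are smooth periodic gains that satisfy Assumptions 1 and 3 for some $\mu,M,C>0$, and for which (1) has a nonzero periodic solution.*

If $f$ is linear, the stability in both theorems is uniformly exponential, by homogeneity.

Consider now the network of [1] with scalar blocks:

$$\dot x_i=B_i(x_i)u_i,\qquad y_i=B_i(x_i)W_i'(x_i),$$
$$u_i=g_iy_{i+1}-g_{i-1}y_{i-1}\quad(i<n,\ g_0:=0),\qquad u_n=-\sigma(y_n)-g_{n-1}y_{n-1}.$$

We assume the following.

- Each $B_i$ is continuous and nowhere zero.
- Each $W_i$ is $C^2$ and proper, with $W_i(0)=0$, $W_i''(0)>0$ and $sW_i'(s)>0$ for $s\ne0$.
- The function $\sigma$ is continuous, with $s\sigma(s)>0$ for $s\neq0$.

Then $\psi_i(s):=\operatorname{sgn}(s)\sqrt{2W_i(s)}$ is a $C^1$ diffeomorphism of $\mathbb R$. With $\xi_i=\psi_i(x_i)$ and $b_i=B_i(x_i)\psi_i'(x_i)$, we have $y_i=b_i\xi_i$ and $\dot\xi_i=b_iu_i$. So the network is exactly (1), with

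$$a_i=g_ib_ib_{i+1},\qquad f(\xi_n)=b_n\sigma(b_n\xi_n).$$

**Corollary 2.** *Let the gains $g_i(t,x)\ge0$ depend on time and state. Suppose that for all $0<\delta<\Delta$ there are $T,\mu,M>0$ with the following property. Along every solution, on every frame in which $\delta\le|x|\le\Delta$, the signals $g_i|b_ib_{i+1}|$ satisfy the bounds of Assumptions 1 and 2 with $\Lambda=\Lambda_n$. Then the origin of the network is UGAS.*

As with $\delta$-persistency of excitation in [1], the service level $\mu$ may tend to zero near the origin.

### 4.2 Proofs of Theorems 2 and 3

#### 4.2.1 Necessity

We construct finite lists of frames, each containing a nonzero pulse on every channel. The list will take some $p\ne0$ to $\pm p$ while keeping $\xi_n\equiv0$. Realize the pulses by smooth bumps with disjoint supports and repeat the list periodically. This gives Assumption 1 for some $\mu$ and $M$, and a nonzero periodic solution for every $f$.

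Suppose that the front is $l\le n-1$. Pulses on channels $i>l$ are *idle*: they do not move the state. Small pulses on channels $i<l$ move it little and preserve the front. A *padding* $P$ is an arbitrarily small positive pulse on each channel other than the current front $l$. Below, brackets enclose frames and pulses are listed in time order.

**Theorem 2(b) for $n=3,4$.** From $\pm e_1$, use

$$\mathsf A:\quad[P,\ R_1(\pi/2)]\ \ [R_1(\pi/2),\ P].$$

The load per frame is arbitrarily close to $\pi/2$.

**Theorem 2(b) for $n\ge5$.** Start at $p=e_1-\varepsilon^2e_3$. Let $Q$ consist of pulses of size $\varepsilon$ on channels $4,\dots,n-1$, and use

$$[Q,\ R_3(\varepsilon),\ R_1(\varepsilon),\ R_2(\pi/4)]\ \ [R_1(\varepsilon^2),\ R_2(\alpha),\ R_3(\beta),\ Q].$$

The first $Q$ is idle. Just before $R_2(\alpha)$,

$$\xi_2=-\varepsilon/\sqrt2+O(\varepsilon^2),\qquad \xi_3=\varepsilon/\sqrt2+O(\varepsilon^2),\qquad \xi_4=\varepsilon^2\sin\varepsilon.$$

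Hence some $\alpha=\pi/4+O(\varepsilon)$ makes $\xi_2=0$ and $\xi_3=\varepsilon+O(\varepsilon^2)$. Next, $\beta=\arctan(\xi_4/\xi_3)$ is positive, is $O(\varepsilon^2)$, and makes $\xi_4=0$. So the second $Q$ is idle too.

Both $p$ and the final state are fixed by $D$. By Fact 1, the two frames played in reverse order return the state to $p$. Throughout, $\xi_5=\dots=\xi_n=0$. Every frame has total load $\pi/4+O(\varepsilon)$, which is below $\Lambda$ for small $\varepsilon$.

**Theorem 3(b).** We use two more cycles. The first starts and ends at $\pm e_1$ and has two reversals:

$$\mathsf B:\quad[P,R_1(\varepsilon)]\ \ [R_1(-\varepsilon),P]\ \ [P,R_1(-\varepsilon)]\ \ [R_1(\varepsilon),P].$$

The second, for $2\le j\le n-2$, starts at any state with front $j-1$:

$$\mathsf C_j:\quad[P,R_{j-1}(\varepsilon)]\ \ [P,R_j(\pi/2)]\ \ [R_j(\pi/2),P]\ \ [R_{j-1}(\varepsilon'),P].$$

The half turn on channel $j$ reverses $\xi_j$ and returns $\xi_{j+1}$ to zero. Without paddings, $\varepsilon'=\varepsilon$ would then annihilate $\xi_j$. With small paddings, some $\varepsilon'$ close to $\varepsilon$ does so. Thus the cycle ends with front $j-1$.

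For a large $L$, start at $e_1$. Run $\mathsf A$ exactly $\lfloor\lambda_1L/\pi\rfloor$ times, then $\mathsf B$ exactly $\lfloor\rho L/2\rfloor$ times, and then $\mathsf C_j$ exactly $\lfloor\lambda_jL/\pi\rfloor$ times for $j=2,\dots,n-2$. To pass from $\mathsf C_j$ to $\mathsf C_{j+1}$, advance the front by $R_{j-1}(1)$. At the end, return to $\pm e_1$ by annihilating the coordinates from the last to the second, with angles in $[0,\pi)$. Attach these extra pulses to existing frames.

The list has $\Gamma L+O(1)$ frames and at most $\rho L$ reversals. If $\varepsilon$ and the paddings are small enough, channel $i$ has load at most $\lambda_iL+O(1)$. Since $\Gamma>1$, for large $L$ the means per frame are at most $\lambda_i$ and $\rho$. The periodic repetition therefore satisfies Assumption 3 for some $C$. ∎

**Remark 1.** For $n\ge6$, the threshold remains $\pi/4$ under the more restrictive requirements that $\int_t^{t+T}a_i\ge\mu$ for *every* $t$ and that $\sum_i a_i(t)\le\Lambda/T$ pointwise.

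To see this, start at $e_1-\varepsilon^2e_3+\varepsilon^4e_5$ and apply

$$R_3(\varepsilon),\ R_1(\varepsilon),\ R_2(\pi/8),\ G,\ R_2(\pi/4),\ G',\ R_2(\alpha),\ R_3(\beta),$$

where

$$G=\big(R_1(\varepsilon^3),R_3(\varepsilon^3),R_4(\beta'),Q'\big),\qquad G'=\big(Q',R_4(\varepsilon),R_3(\varepsilon^3),R_1(\varepsilon^3)\big),$$

and $Q'$ consists of pulses of size $\varepsilon$ on channels $5,\dots,n-1$. Between the first and the last pulse, $\xi_4=\varepsilon^3+O(\varepsilon^4)$. So we can choose positive angles $\beta'=O(\varepsilon)$, $\alpha=\pi/8+O(\varepsilon)$ and $\beta=O(\varepsilon^2)$ that annihilate $\xi_5$, $\xi_2$ and $\xi_4$ respectively. Both copies of $Q'$ are then idle, and Fact 1 closes the cycle.

Consecutive groups $G$ or $G'$ are separated by a load of $\pi/4+O(\varepsilon)$. Play the cycle with $\sum_i a_i\equiv\Lambda/T$, where $\Lambda>\pi/4$. For small $\varepsilon$, every window of length $T$ contains a whole group, as well as a load of at least $\pi/8$ on channel 2.

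#### 4.2.2 Sufficiency

**Step 1: it suffices to exclude hidden solutions.** This is the limiting-equation argument of [15], in the weak-$*$ form used in [8, 9]. Let $J=[0,NT]$, and let $\mathcal C$ be the set of gains on $J$ that satisfy the relevant assumptions there.

The set $\mathcal C$ is sequentially weak-$*$ compact in $L^\infty$. This is clear for nonnegative gains. Under Assumption 3, pass to a subsequence along which $a^k\rightharpoonup a$ and the sign functions $s_i^k$ converge almost everywhere, to step functions $s_i$ with no more jumps. Then $|a_i^k|=s_i^ka_i^k\rightharpoonup s_ia_i$. Hence $s_ia_i=|a_i|$, and all the bounds pass to the limit.

Suppose that no member of $\mathcal C$ has a hidden solution on $J$. We claim that for all $0<\delta<\Delta$ there is $c>0$ such that, for gains in $\mathcal C$,

$$\delta\le|\xi(0)|\le\Delta\quad\Longrightarrow\quad|\xi(NT)|^2\le|\xi(0)|^2-c.\tag{6}$$

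Otherwise there are such solutions whose energy loss tends to zero. They are uniformly Lipschitz, so a subsequence converges uniformly while its gains converge weak-$*$ in $\mathcal C$. The limit is a nonzero solution of (1). By (3) it satisfies $\int_J\xi_nf(\xi_n)=0$, so it is hidden, a contradiction.

The assumptions are invariant under shifts by $T$, so iterating (6) proves UGAS. It remains to exclude hidden solutions when $N$ is large.

**Step 2: the front of a hidden solution moves in every frame.** Let $\xi$ be hidden on $J$, normalized so that $|\xi|=1$. If $d\equiv l$ in the interior of a frame, then $l\le n-1$ and $0=\dot\xi_{l+1}=-a_l\xi_l$ almost everywhere there. This contradicts Assumption 1. Hence

$$N\le\operatorname{Var}_Jd.\tag{7}$$

Moreover, $(\xi_1,\dots,\xi_{n-1})$ solves (2) with $m=n-1$, so Theorem 1 applies.

Under Assumption 3, (5) and (7) give

$$N\le\Gamma N+2(n-2)+C\Big(2+\sum_{i\le n-2}w_i\Big).$$

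This fails for large $N$ if $\Gamma<1$, which proves Theorem 3(a).

Under Assumptions 1 and 2, channels $1,\dots,n-2$ have total load at most $\Lambda_n-\mu$ per frame. Thus

$$N\le2(n-2)+(1-4\mu/\pi)N\quad(n\ge5),\qquad N\le2+(1-2\mu/\pi)N\quad(n=3).$$

Both inequalities fail for large $N$. This proves Theorem 2(a) except for $n=4$.

**Step 3: four blocks.** Here $m=3$. The discontinuities of $d$ cut the interior of $J$ into open intervals. We claim that on each such interval $(t_1,t_2)$, except possibly the first and the last,

$$V(t_2^-)-V(t_1^+)\le\frac2\pi K,\qquad K:=\int_{t_1}^{t_2}(a_1+a_2).\tag{8}$$

If $d\le2$ on the interval, this is Theorem 1(ii). So let $d\equiv3$. Replacing $\xi$ by $-\xi$ if necessary, we have $\xi_3>0$ inside the interval and $\xi_3=0$ at its ends. Since $a_3=0$ almost everywhere on it, the interval lies within two consecutive frames. Hence $K<\pi$.

We have $\theta_3\equiv\pi/2$, so Theorem 1(i) gives $\theta_2(t_1^+)=-\pi/2$ and $\theta_2(t_2^-)=\pi/2$. Put $\alpha=\theta_1(t_1)$ and $\beta=\theta_1(t_2)$. The first three coordinates of $\xi$ run from

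$$p=(\sin\alpha,-\cos\alpha,0)\quad\text{to}\quad q=(\sin\beta,\cos\beta,0),$$

and

$$V(t_2^-)-V(t_1^+)=\tfrac2\pi(\pi+\alpha+\beta).$$

The angle between $p$ and $q$ is $\pi-|\alpha+\beta|$. It is at most $K$, because $|\dot\xi|\le a_1+a_2$. This proves (8) when $\alpha+\beta\le0$.

Suppose that $\alpha+\beta>0$, so that $\sin\alpha+\sin\beta>0$. Along the interval, $\angle(p,\xi)+\angle(\xi,q)\le K<\pi$, and hence $\langle p+q,\xi\rangle>0$. In particular, $\xi_1>0$ at every zero of $\xi_2$.

Let $t'$ and $t''$ be the first and last zeros of $\xi_2$ in $(t_1,t_2)$. Then $\xi_2<0$ on $(t_1,t')$ and $\xi_2>0$ on $(t'',t_2)$. Since $\dot\xi_1=a_1\xi_2$, we get $\xi_1>0$ on both intervals. Identity (A.1) of the Appendix then gives

$$\dot\theta_2=a_2-a_1\tan\theta_1\cos\theta_2\le a_2$$

on both. On each of them $\theta_2$ increases by $\pi/2$, so $K\ge\pi$. This contradiction proves (8).

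Finally, $|V|\le2$, so the first and last intervals each raise $V$ by at most $4$. By Theorem 1(i), the jumps lower $V$ by $\operatorname{Var}_Jd$ in total. Therefore

$$N\le\operatorname{Var}_Jd\le12+\frac2\pi\int_J(a_1+a_2)\le12+(1-2\mu/\pi)N,$$

which fails for large $N$. ∎

*Proof of Corollary 2.* Each product $b_ib_{i+1}$ has a constant sign. Changing the signs of some of $\xi_1,\dots,\xi_{n-1}$ therefore turns the gains into $g_i|b_ib_{i+1}|$. Uniform global stability follows from (3). Every shell $\delta\le|\xi|\le\Delta$ lies in a shell in the variable $x$, which supplies $T,\mu,M$. Inequality (6) applies to any $N$ consecutive frames spent in the shell. So the solution enters the ball $|\xi|\le\delta$ within a uniformly bounded time, and it stays there. ∎

## 5. Proof of Theorem 1

We first establish two claims for nonnegative gains.

**Claim 1.** *The front is constant on a punctured one-sided neighborhood on each side of every $t_*\in J$, and statement (i) holds.*

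*Proof.* Consider $t\ge t_*$, and let $k=d(t_*)$. For $0\le j\le m-k$ put

$$\eta_j(t):=(-1)^j\frac{\xi_{k+j}(t)}{\xi_k(t_*)},\qquad S_j(t):=\max_{[t_*,t]}|\eta_j|,\qquad \epsilon(t):=\int_{t_*}^t\sum_ia_i,$$

and set $\eta_{m-k+1}=S_{m-k+1}=0$. Work on an interval $[t_*,t_*+h]$ where $\epsilon\le\frac14$ and $\frac12\le\eta_0\le\frac32$. For $1\le j\le m-k$,

$$\eta_j(t)=F_j(t)-\int_{t_*}^ta_{k+j}\eta_{j+1},\qquad F_j(t):=\int_{t_*}^ta_{k+j-1}\eta_{j-1}.\tag{9}$$

Hence $S_j\le\epsilon(S_{j-1}+S_{j+1})$. If $S_{j+1}\le2\epsilon S_j$, this gives $S_j\le\epsilon S_{j-1}+S_j/8$. By downward induction,

$$S_j\le2\epsilon S_{j-1}\qquad(j\ge1).\tag{10}$$

From (9) and (10) we obtain $|\eta_j-F_j|\le S_j/8$.

Suppose that $\eta_{j-1}\ge0$ on the interval. Then $F_j$ is nonnegative and nondecreasing, so $S_j\le F_j+S_j/8$. Consequently $\eta_j\ge F_j-S_j/8\ge\frac34S_j$. Since $\eta_0\ge S_0/3$, upward induction and (10) give

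$$\tfrac13S_j\le\eta_j\le6\epsilon\,\eta_{j-1}\qquad(j\ge1).\tag{11}$$

Each $S_j$ is nondecreasing. So after reducing $h$, there is $q\ge0$ such that, on $(t_*,t_*+h]$, we have $\eta_j>0$ for $j\le q$ and $\eta_j=0$ for $j>q$. Thus $d\equiv k+q$ there.

As $t\downarrow t_*$ we have $\epsilon\to0$, so (11) gives $r_{k+j}/|\xi_{k+j}|\to1$ for $j\le q$. Therefore $\theta_{k+j}\to(-1)^j\theta_k(t_*)$, where $|\theta_k(t_*)|=\pi/2$. The angles $\theta_1,\dots,\theta_k$ are continuous at $t_*$, because $r_k(t_*)>0$. Each of the $q$ new terms of $V$ tends to $-1$, so

$$V(t_*^+)=V(t_*)-\big(d(t_*^+)-k\big).$$

Fact 1 gives the corresponding statements for $t\le t_*$, with the alternation of signs removed. In particular, $V(t_*^-)=V(t_*)+\big(d(t_*^-)-k\big)$. ∎

**Claim 2.** *Statement (ii) holds.*

*Proof.* If $l=1$ then $V\equiv0$. Otherwise, use (A.1) and collect the terms that contain each gain:

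$$\frac{\pi^2}4\dot V=\sum_{i=1}^l(\theta_{i-1}+\theta_{i+1})\dot\theta_i=\sum_{i=1}^{l-1}a_iY_i,$$

where

$$Y_i:=(\theta_{i-1}+\theta_{i+1})\sin\theta_{i+1}-(\theta_i+\theta_{i+2})\tan\theta_i\cos\theta_{i+1}.$$

The tangent is unbounded, but its contribution is bounded above. Indeed, $|\theta_{i+2}|\le\pi/2$, and $u\cot u\le1$ on $(0,\pi/2]$, so

$$-(\theta_i+\theta_{i+2})\tan\theta_i\le\Big(\frac\pi2-|\theta_i|\Big)\tan|\theta_i|\le1.$$

With $c=|\theta_{i-1}|$ and $u=|\theta_{i+1}|$, it follows that

$$Y_i\le(c+u)\sin u+\cos u.$$

The right side has derivative $(c+u)\cos u\ge0$ for $u\in[0,\pi/2]$. Hence $Y_i\le c+\pi/2$. This is at most $\pi$, and it equals $\pi/2$ when $i=1$, since $\theta_0=0$. Multiplying by $4/\pi^2$ gives the weights $w_i$. ∎

We now prove (5). Let $J=[t_0,t_1]$, and suppose first that the gains are nonnegative. By Claim 1 and compactness, $d$ has finitely many discontinuities. Adding the jumps of $V$ to its increments between jumps, we obtain

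$$\operatorname{Var}_Jd\le V(t_0)-V(t_1)+\sum_iw_i\int_Ja_i.\tag{12}$$

In the general case, cut $J$ at the jumps of the sign functions $s_i$. On each closed piece, the variables $s_1\cdots s_{i-1}\xi_i$ solve (2) with gains $|a_i|$ and have the same front. So (12) holds on that piece with $|a_i|$ in place of $a_i$ and with

$$V_s:=\frac4{\pi^2}\sum_is_i\theta_i\theta_{i+1}$$

in place of $V$. We have $|V_s|\le m-1$, and changing one $s_i$ changes $V_s$ by at most $2$. Summing over the pieces gives (5). ∎

## 6. Conclusions

The channels of a chain of scalar passive integrators need never be open together. For bounded nonnegative gains that are all served in every frame, a total load of at most $\pi/4$ per frame guarantees UGAS, and for $n\ge5$ no larger number does. The reason is that a solution which avoids the damper must move its front in every frame, and the function (4) shows that in the long run each move costs a load of at least $\pi/4$.

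We have not settled the boundary case $\Gamma=1$ of Theorem 3, and the compactness argument gives no explicit decay rate. The threshold for the general vector-valued blocks of [1] also remains open.

## Appendix A. An identity for the angles $\theta_i$

On an open interval where a solution of (2) has $d\equiv l$, the angles are locally absolutely continuous and satisfy

$$\dot\theta_i=a_i\sin\theta_{i+1}-a_{i-1}\tan\theta_{i-1}\cos\theta_i,\qquad1\le i\le l.\tag{A.1}$$

For $i=l$ both sides vanish, since $\theta_l\equiv\pm\pi/2$ and $\theta_{l+1}=0$. For $i<l$ we have

$$r_{i+1}>0,\qquad \tan\theta_i=\xi_i/r_{i+1},\qquad \cos\theta_i=r_{i+1}/r_i,\qquad r_{i+1}\dot r_{i+1}=-a_i\xi_i\xi_{i+1}.$$

Therefore

$$r_i^2\,\dot\theta_i=\dot\xi_ir_{i+1}-\xi_i\dot r_{i+1}=a_i\xi_{i+1}\frac{r_i^2}{r_{i+1}}-a_{i-1}\xi_{i-1}r_{i+1},$$

and dividing by $r_i^2$ gives (A.1).
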